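# On a short proof of the limit theorems for historical estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidov and Rudas found and compared the limiting distributions of three estimators that use historical estimates. We derive their limit and comparison theorems from one linearization and one decomposition into independent normal vectors. The argument needs no influence function for the re-estimated parameter, no Fisher information and no inequality for inverse matrices. It also determines the scope of the results. An omitted domination condition is needed, and the variance stated for the re-estimation method is correct if and only if an orthogonality condition holds. We give counterexamples on both points and find the correct variance in general.

## 1. Introduction

A study often borrows from earlier work the value of a parameter that it cannot estimate well, or at all. A trial of a combination therapy whose components have already been tested is a typical case. Davidov and Rudas (2020), henceforth DR, analyze three ways of doing this. Estimator A plugs the historical estimate into an estimating equation. Estimator B plugs in a weighted average of the historical and current estimates. Estimator C adjusts the current estimate by regression. Their main result consists of the three limiting distributions (Theorems 3.1, 3.2 and 3.4), which are compared in Theorems 3.3, 3.5 and 3.6. We refer throughout to the arXiv text and have not examined the journal version.

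Estimators A and B are two-step estimators; see Gong and Samaniego (1981), Murphy and Topel (1985) and Newey and McFadden (1994, Section 6). The usual analysis of B, which DR follow, expands the estimating equation, represents the first step by its influence function, applies a joint central limit theorem and evaluates a cross covariance. Parke (1986) and Lok (2021) study cases in which the resulting variance simplifies. Estimators of the form C appear in Tarima and Pavlov (2006), and Hu et al. (2022) prove their efficiency, for efficient initial estimators, through a convolution theorem. See also Sarfati and Vilfort (2026).

Our first objective is a shorter route to all six theorems. It rests on two observations.

1. To first order, all consistent roots of the estimating equation lie on one affine subspace. The estimator from the current study is itself such a root. Subtracting it makes B an explicit linear function of estimators whose joint limit is already given. This removes the influence function and the joint central limit theorem.
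2. In the limit, A, B and the current estimator each equal C plus a linear function of the discrepancy between the current and historical estimates, and C is independent of that discrepancy. The variances and their ordering can then be read off. This replaces DR's matrix expansions, their lemma on inverses, and their likelihood and Fisher information calculations.

The ingredients are classical. The remainder bound in Lemma 1 is the device of Newey and McFadden (1994, Section 7), and for Theorem 3.1 alone we claim no new idea. The subtraction parallels the expansion of a constrained likelihood estimate about the unconstrained one (e.g., Cox and Reid 1987). The second observation is an instance of the principle used by Hausman (1978). Our contribution is the reduction of the whole theory to these two steps.

Our second objective is to settle the scope of the theorems, some of which are false as printed. Theorem 3.1 lacks a condition controlling the remainder that its proof discards. The variance in Theorem 3.2, and with it the efficiency claim of Theorem 3.3, holds exactly when an orthogonality condition is met. We treat the general case without assuming that condition.

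Section 2 fixes the notation, and Section 3 states the theorems with DR's numbering. Section 4 gives the counterexamples and Section 5 a brief discussion. The proofs form the Appendix.

## 2. Notation and formulation

The current data are a random sample $Y_1,\dots,Y_n$. The parameter is $\omega=(\theta,\eta)\in\mathbb R^p\times\mathbb R^q$, with true value $\omega_0=(\theta_0,\eta_0)$. Tuples of vectors are read as columns.

The historical estimate $\widehat\eta=(\widehat\eta_1,\dots,\widehat\eta_K)$ comes from studies of sizes $m_1,\dots,m_K$, independent of each other and of the current data. With $m=\sum_j m_j$, assume
$$\sqrt{m_j}(\widehat\eta_j-\eta_{j,0})\Rightarrow\mathcal N(0,\Sigma_j),\qquad m/m_j\to\kappa_j<\infty,\qquad n/m\to\rho\in(0,\infty).$$
Hence
$$\sqrt n(\widehat\eta-\eta_0)\Rightarrow\mathcal N(0,\rho\Sigma),\qquad \Sigma=\mathrm{BlockDiag}(\kappa_1\Sigma_1,\dots,\kappa_K\Sigma_K). \tag{1}$$

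The estimating function for $\theta$ is $\Psi(\omega)=n^{-1}\sum_i\psi(\omega,Y_i)\in\mathbb R^p$. We assume:

**(R1)** For almost every $y$, the function $\psi(\cdot,y)$ is continuous near $\omega_0$ and differentiable at $\omega_0$, with Jacobian $\dot\psi(y)$.

**(R2)** The vector $\psi(\omega_0,Y)$ has mean zero and finite variance $\Sigma_\psi$. The matrix $D=(D_\theta,D_\eta)=\mathbb E\,\dot\psi(Y)$ exists, and $D_\theta$ is invertible.

**(R3)** In a fixed neighborhood of $\omega_0$ we have $\|\psi(\omega,y)-\psi(\omega_0,y)\|\le L(y)\|\omega-\omega_0\|$, where $\mathbb E\,L(Y)<\infty$.

Condition (R1) is weaker than DR's continuous differentiability, and (R2) collects their other conditions. Condition (R3) is not on their list, but Section 4.1 shows that it cannot be dropped. It is weaker than the usual integrable bound on the derivative. It is also weaker than the Lipschitz condition in Theorem 5.21 of Van der Vaart (2000), a text to which DR refer for regularity conditions.

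Put
$$G=-D_\theta^{-1}D_\eta,\qquad S=D_\theta^{-1}\Sigma_\psi(D_\theta^{-1})^T.$$
If $x_1$ and $x_2$ are independent with variances $P_1$ and $P_2$, then $(x_1+Jx_2,\,x_2)$ has variance
$$\Omega(P_1,J,P_2)=\begin{pmatrix}P_1+JP_2J^T&JP_2\\ P_2J^T&P_2\end{pmatrix}. \tag{2}$$
Every limiting variance below has this form.

We write $P\preceq P'$ when $P'-P$ is non-negative definite. If $\Phi$ is differentiable at $\omega_0$ with Jacobian $\dot\Phi$, the delta method turns an asymptotic variance $P$ for $\omega$ into $\dot\Phi P\dot\Phi^T$ for $\Phi(\omega)$. This map preserves $\preceq$. Thus each inequality between asymptotic variances below holds for every such $\Phi$ as well.

## 3. Results

### 3.1 Type I Problems

Here $\eta$ is not re-estimated. Let $\bar\theta_A$ be a consistent solution of $\Psi(\theta,\widehat\eta)=0$, and set $\bar\omega_A=(\bar\theta_A,\widehat\eta)$.

**Theorem 3.1.** *Under (R1)–(R3), $\sqrt n(\bar\omega_A-\omega_0)\Rightarrow\mathcal N(0,A)$, where $A=\Omega(S,G,\rho\Sigma)$. That is,*
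$$A_{\theta\theta}=D_\theta^{-1}[\Sigma_\psi+\rho D_\eta\Sigma D_\eta^T](D_\theta^{-1})^T,\qquad A_{\theta\eta}=-\rho D_\theta^{-1}D_\eta\Sigma,\qquad A_{\eta\eta}=\rho\Sigma.$$

### 3.2 Type II Problems

Now the current data yield an estimator $\tilde\omega=(\tilde\theta,\tilde\eta)$, which solves $\Psi=0$ together with a second equation $\Gamma=0$. As in DR, assume that
$$\sqrt n(\tilde\omega-\omega_0)\Rightarrow\mathcal N(0,\Upsilon), \tag{3}$$
that $\Upsilon$ and $\Sigma$ are non-singular, and that they have consistent estimators $\tilde\Upsilon$ and $\widehat\Sigma$. Nothing else about $\Gamma$ is used. The pooled estimator of $\eta$ is
$$\bar\eta=(n\tilde\Upsilon_{\eta\eta}^{-1}+m\widehat\Sigma^{-1})^{-1}(n\tilde\Upsilon_{\eta\eta}^{-1}\tilde\eta+m\widehat\Sigma^{-1}\widehat\eta). \tag{4}$$
Its two weights sum to $I$ and converge in probability to
$$W_1=Q\Upsilon_{\eta\eta}^{-1},\qquad W_2=Q(\rho\Sigma)^{-1},\qquad\text{where}\quad Q=(\Upsilon_{\eta\eta}^{-1}+(\rho\Sigma)^{-1})^{-1}.$$
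The limiting regression of $\tilde\theta$ on $\tilde\eta$ has slope and residual variance
$$R=\Upsilon_{\theta\eta}\Upsilon_{\eta\eta}^{-1},\qquad S_0=\Upsilon_{\theta\theta}-R\Upsilon_{\eta\eta}R^T.$$

Let $\bar\theta_B$ be a consistent solution of $\Psi(\theta,\bar\eta)=0$, and set $\bar\omega_B=(\bar\theta_B,\bar\eta)$. The asymptotic variance that DR state for it is
$$B=\Omega(S,G,Q).$$

**Theorem 3.2.** *Under (R1)–(R3), $\sqrt n(\bar\omega_B-\omega_0)\Rightarrow\mathcal N(0,B^*)$, where*
$$B^*=\Omega\big(S_0+(R-G)(\Upsilon_{\eta\eta}-Q)(R-G)^T,\;R,\;Q\big).$$
*Moreover, $B^*=B$ if and only if $R=G$.*

**Remark 1.** The condition $R=G$ can be written as
$$D_\theta\Upsilon_{\theta\eta}+D_\eta\Upsilon_{\eta\eta}=0. \tag{5}$$
By (9) below, it says that $\sqrt n\,\Psi(\omega_0)$ and $\sqrt n(\tilde\eta-\eta_0)$ are asymptotically uncorrelated. It holds when $(\Psi,\Gamma)$ is the average score of a regular model with information $\mathcal I$. In that case $-D$ is the first block row of $\mathcal I$ and $\Upsilon=\mathcal I^{-1}$, so (5) is an off-diagonal block of $\mathcal I\mathcal I^{-1}=I$. It also holds in DR's two-way ANOVA, where $\Psi$ uses only the combination arm and $\tilde\eta$ only the other three.

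**Theorem 3.3.** *Under (R1)–(R3), $B\preceq A$. The inequality $B^*\preceq A$ holds if and only if $R=G$.*

The third estimator needs only summary statistics. It is $\bar\omega_C=(\bar\theta_C,\bar\eta)$, where
$$\bar\theta_C=\tilde\theta-\tilde\Upsilon_{\theta\eta}\tilde\Upsilon_{\eta\eta}^{-1}(\tilde\eta-\bar\eta). \tag{6}$$

**Theorem 3.4.** *With no assumptions on $\psi$, $\sqrt n(\bar\omega_C-\omega_0)\Rightarrow\mathcal N(0,C)$, where*
$$C=\Omega(S_0,R,Q)=M\begin{pmatrix}\Upsilon&0\\0&\rho\Sigma\end{pmatrix}M^T,\qquad M=\begin{pmatrix}I&-RW_2&RW_2\\0&W_1&W_2\end{pmatrix}.$$
*In particular, $C_{\theta\theta}=\Upsilon_{\theta\theta}-RW_2\Upsilon_{\eta\theta}$, $\;C_{\theta\eta}=\Upsilon_{\theta\eta}W_1^T$ and $C_{\eta\eta}=Q$.*

**Remark 2.** DR's statement has $W_1$ in place of $W_1^T$, although $W_1$ need not be symmetric. Their later expression $C_{\theta\eta}=RQ$ agrees with ours.

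**Theorem 3.5.** *We have $C\preceq\Upsilon$. Under (R1)–(R3), also $C\preceq A$ and $C\preceq B^*$.*

Finally, DR assert $B\preceq C$ under a sensitivity condition and an efficiency condition, their (16) and (17). The latter says that, with $\eta$ fixed at $\eta_0$, solving $\Psi=0$ is at least as efficient as solving the equation that defines C. That equation has the solution $\tilde\theta-R(\tilde\eta-\eta_0)$, whose asymptotic variance is $S_0$. The efficiency condition therefore reads $S\preceq S_0$. The sensitivity condition is not needed.

**Theorem 3.6.** *Under (R1)–(R3), the conditions $S\preceq S_0$, $\;B^*\preceq C$ and $R=G$ are equivalent. When they hold, $B^*=B=C$ and $\sqrt n(\bar\omega_B-\bar\omega_C)\to0$ in probability.*

## 4. Illustrations

In both examples $p=q=1$, $m=n$, $\omega_0=(0,0)$ and $\widehat\eta\sim\mathcal N(0,1/n)$.

### 4.1 Failure without domination

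Fix $a>0$. Let $u$ be uniform on $(0,1)$, let $\xi=u^{-(1+a)}$, and let $\varepsilon$ be an independent standard normal variable. We observe $Y=(Y^{(1)},\xi)$, where
$$Y^{(1)}=\eta+\theta+\xi\theta|\theta|^a+\varepsilon,$$
and take $\psi=Y^{(1)}-\eta-\theta-\xi\theta|\theta|^a$. This function is continuously differentiable in $\omega$, with $\psi(\omega_0,Y)=\varepsilon$ and $D_\theta=D_\eta=-1$. The equation for $\bar\theta_A$ is
$$\theta+\bar\xi\,\theta|\theta|^a=\bar\varepsilon-\widehat\eta,$$
where $\bar\xi$ and $\bar\varepsilon$ are sample means. Its unique root satisfies
$$|\bar\theta_A|+\bar\xi\,|\bar\theta_A|^{1+a}=|\bar\varepsilon-\widehat\eta|=O_p(n^{-1/2}),$$
and so is consistent. Thus all the printed hypotheses of DR's Theorem 3.1 hold, and it predicts $\sqrt n\,\bar\theta_A\Rightarrow\mathcal N(0,2)$.

However, $\bar\xi\ge n^{a}(n\min_i u_i)^{-(1+a)}$ and $n\min_i u_i=O_p(1)$, so $1/\bar\xi=O_p(n^{-a})$. Hence $|\sqrt n\,\bar\theta_A|^{1+a}=O_p(n^{-a/2})$, and $\sqrt n\,\bar\theta_A\to0$ in probability.

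The inequality in (R3) holds on the unit ball with $L=2+\xi$, and $\mathbb E L^s<\infty$ for $0<s<1/(1+a)$. Since $a$ is arbitrary, no moment of order below one can replace $\mathbb E L<\infty$.

### 4.2 Failure without orthogonality

Let $Y=(Y^{(1)},Y^{(2)})$ be normal with mean $(\theta-\eta,\eta)$, unit variances and correlation $3/4$. Take $\Psi=\bar Y^{(1)}-\theta+\eta$ and $\Gamma=\bar Y^{(2)}-\eta$. Then (R1)–(R3) hold, with $G=S=1$, $R=7/4$, $S_0=7/16$ and $Q=1/2$. Using the known variances in (4) gives
$$\bar\theta_A=\bar Y^{(1)}+\widehat\eta,\qquad \bar\theta_B=\bar Y^{(1)}+\tfrac12(\bar Y^{(2)}+\widehat\eta).$$
Their exact variances are $2/n$ and $9/(4n)$, whereas $B_{\theta\theta}=3/2$. So the stated variance is too small, and re-estimation is worse than plugging in $\widehat\eta$. Estimator C improves on both, since $C_{\theta\theta}=63/32$.

The discrepancy arises because DR's proof treats $\mathbb E\{n(\tilde\eta-\eta_0)\mid Y_1\}$ as asymptotically constant. Here it equals $Y_1^{(2)}$.

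## 5. Summary and discussion

To first order, B and C both correct $\tilde\theta$ by a linear function of $\bar\eta-\tilde\eta$. Estimator B uses the slope $G$ of the estimating equation, and C uses the regression slope $R$. When the slopes agree, as for likelihood equations, the two estimators are equivalent and DR's variance formula and ordering hold.

When the slopes differ, standard errors for B should be based on $B^*$. In either case C is asymptotically at least as precise as A, B and the current estimator, although it uses only summary statistics.

## Appendix: Proofs

Let $U_n=-\sqrt n\,D_\theta^{-1}\Psi(\omega_0)$. By (R2) and the central limit theorem, $U_n\Rightarrow\mathcal N(0,S)$.

**Lemma 1.** *Assume (R1)–(R3). Let $\omega^*=(\theta^*,\eta^*)$ be consistent, with $\sqrt n(\eta^*-\eta_0)=O_p(1)$, and let $\Psi(\omega^*)=0$ with probability tending to one. Then*
$$\sqrt n(\theta^*-\theta_0)=U_n+G\sqrt n(\eta^*-\eta_0)+o_p(1).$$

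### Proof of Lemma 1

For small $\delta>0$ put
$$r_\delta(y)=\sup_{0<\|h\|\le\delta}\frac{\|\psi(\omega_0+h,y)-\psi(\omega_0,y)-\dot\psi(y)h\|}{\|h\|}.$$
By (R1), $r_\delta\to0$ almost everywhere as $\delta\to0$. By (R3), $r_\delta\le L+\|\dot\psi\|$. Dominated convergence gives $\mathbb E\,r_\delta(Y)\to0$.

Let $h=\omega^*-\omega_0$. With probability tending to one, $\|h\|\le\delta$ and $\Psi(\omega^*)=0$, and then
$$\|\Psi(\omega_0)+Dh\|\le\Big\{\frac1n\sum_i r_\delta(Y_i)+\Big\|\frac1n\sum_i\dot\psi(Y_i)-D\Big\|\Big\}\|h\|.$$
By the law of large numbers the term in braces tends to $\mathbb E\,r_\delta(Y)$, which can be made arbitrarily small. So $\Psi(\omega_0)+Dh=o_p(1)\|h\|$. Multiplying by $\sqrt nD_\theta^{-1}$ gives
$$\sqrt n(\theta^*-\theta_0)=U_n+G\sqrt n(\eta^*-\eta_0)+o_p(1)\sqrt n\|h\|.$$
It follows that $\sqrt n\|h\|\le O_p(1)+o_p(1)\sqrt n\|h\|$. Hence $\sqrt n\|h\|=O_p(1)$, and the last term of the display is $o_p(1)$. ∎

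### Proof of Theorem 3.1

By (1) and independence, $(U_n,\sqrt n(\widehat\eta-\eta_0))\Rightarrow(U,H)$, where $U\sim\mathcal N(0,S)$ and $H\sim\mathcal N(0,\rho\Sigma)$ are independent. Lemma 1 gives
$$\sqrt n(\bar\omega_A-\omega_0)\Rightarrow Z_A=(U+GH,\,H),$$
whose variance is $A$ by (2). ∎

For the remaining proofs, let $(T,X)\sim\mathcal N(0,\Upsilon)$ be independent of $H$, and put
$$V=T-RX,\qquad F=W_1X+W_2H,\qquad \Delta=X-H.$$
By (1), (3), (4), independence and Slutsky's lemma,
$$\sqrt n(\tilde\theta-\theta_0,\ \tilde\eta-\eta_0,\ \widehat\eta-\eta_0,\ \bar\eta-\eta_0)\Rightarrow(T,X,H,F). \tag{7}$$
Since $W_1+W_2=I$, we have $X=F+W_2\Delta$ and $H=F-W_1\Delta$.

**Lemma 2.** *The vectors $V$, $F$ and $\Delta$ are independent, with $\operatorname{Var}V=S_0$ and $\operatorname{Var}F=Q$. Moreover, $\operatorname{Var}(W_2\Delta)=\Upsilon_{\eta\eta}-Q$ and $\operatorname{Var}(W_1\Delta)=\rho\Sigma-Q$, and both are positive definite.*

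### Proof of Lemma 2

By the definition of $R$, the vector $V$ is uncorrelated with $(X,H)$ and has variance $S_0$. By the definition of the weights,
$$\operatorname{Cov}(F,X)=W_1\Upsilon_{\eta\eta}=Q=W_2\,\rho\Sigma=\operatorname{Cov}(F,H).$$
Hence $\operatorname{Cov}(F,\Delta)=0$ and $\operatorname{Var}F=Q(W_1+W_2)^T=Q$. Joint normality gives independence. The last two formulas follow by taking variances in $X=F+W_2\Delta$ and $H=F-W_1\Delta$. They are positive definite because $W_1$, $W_2$ and $\operatorname{Var}\Delta=\Upsilon_{\eta\eta}+\rho\Sigma$ are non-singular. ∎

### Proof of Theorem 3.2

Both $\tilde\omega$ and $\bar\omega_B$ satisfy the hypotheses of Lemma 1. Subtracting their expansions cancels $U_n$ and leaves
$$\bar\theta_B=\tilde\theta-G(\tilde\eta-\bar\eta)+o_p(n^{-1/2}). \tag{8}$$
By (7), $\sqrt n(\bar\omega_B-\omega_0)$ therefore converges to
$$Z_B=(T-G(X-F),\,F)=(V+(R-G)W_2\Delta+RF,\ F).$$
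Its variance is $B^*$ by Lemma 2 and (2).

The expansion of $\tilde\omega$ also shows that $U_n\Rightarrow T-GX$, jointly with (7). We may thus take
$$U=T-GX=V+(R-G)X,\qquad\text{so that}\qquad S=S_0+(R-G)\Upsilon_{\eta\eta}(R-G)^T. \tag{9}$$
If $R=G$, then $S=S_0$ and $B^*=B$. Conversely, if $B^*=B$, their off-diagonal blocks give $RQ=GQ$, so $R=G$. ∎

### Proof of Theorem 3.3

By Lemma 2 and (2), $A-B=\Omega(0,G,\rho\Sigma-Q)$ is a variance matrix. Hence $B\preceq A$, and $B^*\preceq A$ when $R=G$.

Conversely, suppose $B^*\preceq A$. The linear map $(t,x)\mapsto(t-Gx,x)$ sends $Z_A$ to $(U,H)$ and $Z_B$ to $(U,F)$. Thus $\operatorname{Var}(U,H)-\operatorname{Var}(U,F)$ is non-negative definite. Its upper left block is zero, so its off-diagonal block is zero too. By (9) that block is $-\operatorname{Cov}(U,F)=-(R-G)Q$. Hence $R=G$. ∎

### Proof of Theorem 3.4

By (6), (7) and Slutsky's lemma, $\sqrt n(\bar\omega_C-\omega_0)$ converges to
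$$Z_C=(T-R(X-F),\,F)=(V+RF,\,F)=M(T,X,H).$$
The last two expressions give the two formulas for $C$. The stated blocks follow from (2), because $\Upsilon_{\eta\eta}-Q=W_2\Upsilon_{\eta\eta}$ and $\Upsilon_{\eta\eta}^{-1}Q=W_1^T$. ∎

### Proof of Theorem 3.5

The vector $Z_C$ is a function of $(V,F)$ and so is independent of $\Delta$. On the other hand,
$$(T,X)-Z_C=(RW_2\Delta,\,W_2\Delta),\qquad Z_B-Z_C=((R-G)W_2\Delta,\,0),\qquad Z_A-Z_B=-(GW_1\Delta,\,W_1\Delta).$$
Each of $(T,X)$, $Z_B$ and $Z_A$ is therefore $Z_C$ plus an independent vector, and has variance at least $C$. ∎

### Proof of Theorem 3.6

By (9) and Theorems 3.2 and 3.4,
$$S-S_0=(R-G)\Upsilon_{\eta\eta}(R-G)^T,\qquad B^*-C=\mathrm{BlockDiag}\big((R-G)(\Upsilon_{\eta\eta}-Q)(R-G)^T,\,0\big).$$
Both $\Upsilon_{\eta\eta}$ and $\Upsilon_{\eta\eta}-Q$ are positive definite, so each difference is $\preceq0$ exactly when $R=G$. In that case $C=B^*=B$, and comparing (6) with (8) gives $\sqrt n(\bar\omega_B-\bar\omega_C)=o_p(1)$. ∎
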